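\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\title{A converse to the risk formula for multistep ahead predictions in i.i.d.\ models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the prediction of $M=\mathrm{O}(N)$ observations from $N$ observations, all independent and identically distributed.
In regular $d$-dimensional models, the Kullback--Leibler risk of Bayesian prediction is asymptotically $(d/2)\log(1+M/N)$.
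We prove a converse.
Suppose that a dominated model contains a Hellinger-compact set of topological dimension at least $d$, and that its minimax risk is at most $1+\mathrm{o}(1)$ times this value.
Then the model is locally asymptotically normal of dimension $d$, in a coordinate-free quadratic mean sense, along a sequence of points of that set.
No differentiability, common support, or rate of convergence is assumed.
For compact models, we also show that a uniform version of this property gives the risk bound without moment conditions.
Consequently, a location family on a compact parameter set with nonempty interior has minimax risk asymptotic to the formula if and only if the family is locally asymptotically normal in this sense.
\end{abstract}

\section{Introduction}

Let $x^{(N)}=(x_1,\ldots,x_N)$ be observed and let $y^{(M)}=(x_{N+1},\ldots,x_{N+M})$ be the variables to be predicted.
All of them are drawn independently from an unknown density $p$ in a model $\cP$.
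A predictive density $q$ has the risk
\[
R(p,q)=\E_p\left[\log\frac{\prod_{i=N+1}^{N+M}p(x_i)}{q(y^{(M)}|x^{(N)})}\right],
\]
and we write $R^*(N,M)=\inf_q\sup_{p\in\cP}R(p,q)$ for the minimax risk.

For regular models and $M$ proportional to $N$, \citet{YK} expanded the risk of Bayesian predictive distributions and built an information criterion on the expansion.
In a correctly specified i.i.d.\ model with $d$ parameters, their expansion reduces to
\begin{equation}
R_d(N,M)=\frac d2\log\left(1+\frac MN\right).
\label{formula}
\end{equation}
For $M=1$, this is asymptotic to the value $d/(2N)$ behind AIC \citep{Akaike}.
The formula mentions nothing but the number of parameters.
Its derivation, however, needs a quadratic approximation of the log likelihood.
We ask whether that approximation is only a tool of the proof or is forced by the formula itself.

For instance, take curve fitting with a random design: $x_i=(s_i,\phi(s_i,\theta)+e_i)$, where $\theta\in\R^d$ is identifiable and the error $e_i$ is independent of $s_i$.
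Suppose only that $\phi$ is continuous in $\theta$ and that $e_i$ has a density.
The curve may be nowhere differentiable in $\theta$, and the error density may have jumps, cusps, or poles.
There may then be no score function and no limit experiment.
Can (\ref{formula}) be the minimax risk of such a model for some reason unrelated to normality?

We show that it cannot.
Suppose that $\cP$ contains a compact set $\cK$ of topological dimension at least $d$, that $M=\mathrm{O}(N)$, and that $R^*(N,M)\le\{1+\mathrm{o}(1)\}R_d(N,M)$.
Then there are points $p_N\in\cK$ around which the whole model, viewed at Hellinger distances of order $N^{-1/2}$, is asymptotically the $d$-dimensional Gaussian shift experiment.
The score functions, the Lindeberg condition, and the linearity of the tangent set are all deduced from the value of the risk.
We also prove a sufficiency theorem under a uniform version of the same conditions.
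For location families the two theorems combine into an equivalence.

Section 2 fixes the notation and defines local asymptotic normality without coordinates.
Section 3 states the converse theorem and discusses earlier work.
Section 4 treats sufficiency and location families.
Section 5 lists the limitations, and the main proofs are collected in the appendix.

\section{Notations and Assumptions}

A model $\cP$ is a set of probability densities with respect to a $\sigma$-finite measure $\nu$.
Integrals with no measure shown are taken with respect to $\nu$.
We write $\|\cdot\|$ for the norm of $L^2(\nu)$ and $|\cdot|$ for the Euclidean norm.
The model carries the Hellinger metric $\rho(p,p')=2\|\sqrt{p}-\sqrt{p'}\|$, whose topology is that of $L^1(\nu)$.

For compact $\cK\subset\cP$, we write $\dim\cK$ for the topological (covering) dimension.
If $\theta\mapsto p_\theta$ is continuous and injective on a closed ball of $\R^d$, its image has dimension $d$.
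This is the only sense in which we count parameters.

A \emph{score} at $p$ is a function $\ell$ with values in $\R^d$ such that $\int\ell p=0$ and $\int\ell\ell^\top p=I_d$.
Given a center $p$ and a score $\ell$, we put
\[
z_N(p')=2\sqrt N(\sqrt{p'}-\sqrt p),\qquad L=\{h^\top\ell\sqrt p:h\in\R^d\}.
\]

\begin{dfn}
Let $\eps>0$.
The model is \emph{$(N,\eps)$-normal} of dimension $d$ at $p$ if some score at $p$ satisfies the following conditions.
\begin{itemize}
\item[(N1)] $\int|\ell|^2 1\{|\ell|>\eps\sqrt N\}\,p\le\eps$.
\item[(N2)] Every $p'\in\cP$ with $\|z_N(p')\|\le1/\eps$ satisfies $\dist(z_N(p'),L)\le\eps$.
\item[(N3)] For every $|h|\le1/\eps$, some $p'\in\cP$ satisfies $\|z_N(p')-h^\top\ell\sqrt p\|\le\eps$.
\end{itemize}
The model is \emph{locally asymptotically normal} (LAN) of dimension $d$ along $(p_N)$ if it is $(N,\eps_N)$-normal of dimension $d$ at $p_N$ for some $\eps_N\to0$.
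\end{dfn}

This is differentiability in quadratic mean for triangular arrays; see \citet{LeCam86}.
Under (N1), if $\|z_N(p_N')-h^\top\ell\sqrt{p_N}\|\to0$, the usual expansion \citep[proof of Theorem 7.2]{vdV} gives, under $p_N$,
\[
\sum_{i=1}^N\log\frac{p_N'(x_i)}{p_N(x_i)}=h^\top\Delta_N-\frac{|h|^2}2+\mathrm{o}_P(1),\qquad
\Delta_N=\frac1{\sqrt N}\sum_{i=1}^N\ell(x_i),
\]
where $\Delta_N$ converges in law to $\cN(0,I_d)$.
By (N3) every $h$ occurs, and by (N2) there are no other local alternatives.
No rate of convergence for a parameter is prescribed.

The conditions become weaker as $\eps$ increases.
Changing $N$ by a bounded factor changes $\eps$ by at most a bounded factor.

\section{Necessity of local asymptotic normality}

We first record that the value (\ref{formula}) cannot be undercut.
We then give the main theorem, which describes the models that come close to it.

\begin{lem}
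\label{lower}
Suppose that $\cP$ contains a compact set of dimension at least $d$.
For every $c\ge1$, as $N\to\infty$,
\[
R^*(N,M)\ge\{1-\mathrm{o}(1)\}R_d(N,M)\quad\text{uniformly in }1\le M\le cN.
\]
\end{lem}

\begin{thm}
\label{main}
For every integer $d\ge1$, every $c\ge1$, and every $\eps>0$, there is $\delta=\delta(d,c,\eps)>0$ with the following property.
Let $\cP$ be any dominated model and let $\cK\subset\cP$ be compact with $\dim\cK\ge d$.
Then there is $N_0=N_0(\cK,d,c,\eps)$ such that, whenever $N\ge N_0$, $1\le M\le cN$, and
\[
R^*(N,M)\le(1+\delta)\,\frac d2\log\left(1+\frac MN\right),
\]
the model $\cP$ is $(N,\eps)$-normal of dimension $d$ at some point of $\cK$.
\end{thm}

Both statements are proved in the appendix.
The tolerance $\delta$ is the same for all models and all sample spaces.

\begin{cor}
\label{generic}
Suppose that $R^*(N,M)\le\{1+\mathrm{o}(1)\}R_d(N,M)$ along a sequence with $N\to\infty$ and $1\le M=\mathrm{O}(N)$.
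\begin{itemize}
\item[(a)] Every compact $\cK\subset\cP$ with $\dim\cK\ge d$ contains points $p_N$ along which $\cP$ is LAN of dimension $d$.
\item[(b)] Let $\cP=\{p_\theta:\theta\in\Theta\}$, where $\Theta\subset\R^d$ is open and $\theta\mapsto p_\theta$ is continuous and injective. For every $\theta$ in a dense $G_\delta$ subset of $\Theta$, the model is LAN of dimension $d$ at the fixed point $p_\theta$ along a subsequence of sample sizes.
\end{itemize}
\end{cor}

\begin{proof}
For (a), let $\eps$ tend to zero slowly in Theorem \ref{main}.

For (b), note that $(N,\eps)$-normality at $p$ implies $(N,2\eps)$-normality at every $p'$ close enough to $p$.
To see this, truncate $\ell$ at a high level, and then center and standardize it under $p'$.
The centering is close to zero and the standardizing matrix is close to $I_d$.
The new score $\ell'$ therefore satisfies (N1) with $2\eps$, and $\ell'\sqrt{p'}$ is as close to $\ell\sqrt p$ as we wish, which gives (N2) and (N3).

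Let $O_j$ be the interior of the set of $\theta$ such that $\cP$ is $(N,1/j)$-normal at $p_\theta$ for some $N\ge j$.
Applying Theorem \ref{main} to the images of small closed balls shows that $O_j$ is dense.
By Baire's theorem, so is $\bigcap_jO_j$.
\end{proof}

\begin{rem}
Normality at every point cannot be concluded.
The model $\{\cN(\theta,1):0\le\theta\le1\}$ has $R^*(N,M)\le R_1(N,M)$, because the predictive density based on the uniform prior on $\R$ has exactly this risk.
Yet (N3) fails at the endpoints.
\end{rem}

\begin{rem}
Earlier results pass from assumptions on the model to the risk.
Besides \citet{YK}, see \citet{CB} for the cumulative risk and \citet{Komaki} for one-step prediction.
\citet{LB} found exact minimax procedures in location and scale families, and \citet{BG} obtained (\ref{formula}) for batches of Bernoulli variables.
The lower bound of \citet{Rissanen} needs little regularity, but it concerns the leading term $(d/2)\log N$ of the cumulative risk.
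Nonasymptotic lower bounds of van Trees type are given by \citet{Aras} and, for irregular models, by \citet{TK}.
I know of no earlier theorem that derives asymptotic normality of a model from the value of its prediction risk.
\end{rem}

\begin{rem}
The proof attaches to the posterior distribution a vector $U$ of normal scores \citep{Rosenblatt}.
A fixed point theorem supplies a prior under which $U$ has almost zero mean given the parameter, a weak form of probability matching \citep{WP}.
The Bayes risk is then at least $R_d(N,M)$, up to a small error.
If it is no larger, $U$ must be almost a sum of independent terms, and these terms turn out to be the scores.

The one-dimensional transport identity is that of \citet{Talagrand}; see \citet{Rioul} for transport to the normal law in entropy power inequalities.
The decomposition of \citet{Hoeffding} is used as in the variance drop arguments of \citet{ABBN} and \citet{MB}, which \citet{Kagan} applied to Pitman estimators.
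\end{rem}

\section{Sufficiency and location families}

Conditions (N1)--(N3) involve only Hellinger distances, and they allow infinite Kullback--Leibler divergences within the model.
They nevertheless control the minimax risk.

\begin{thm}
\label{upper}
Let $\cP$ be compact.
Suppose that there are $\eps_N\to0$ such that, for all large $N$, every $p\in\cP$ has a $d$-dimensional score satisfying {\rm(N1)} and {\rm(N2)} with $\eps=\eps_N$.
Then
\[
R^*(N,M)\le\{1+\mathrm{o}(1)\}R_d(N,M)\quad\text{uniformly in }M\ge1.
\]
\end{thm}

We postpone the proof to the appendix.
Theorem \ref{main} gives normality at some points, whereas Theorem \ref{upper} imposes conditions at all points.
In a location family this distinction disappears.

\begin{thm}
\label{location}
Let $f$ be any probability density on $\R^d$, let $\Theta\subset\R^d$ be compact with nonempty interior, and let $\cP=\{f(\cdot-\theta):\theta\in\Theta\}$.
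The following are equivalent as $N\to\infty$ through all integers.
\begin{itemize}
\item[(i)] $R^*(N,M_N)/R_d(N,M_N)\to1$ for some sequence $1\le M_N=\mathrm{O}(N)$.
\item[(ii)] The same holds for every such sequence.
\item[(iii)] The family $\{f(\cdot-\theta):\theta\in\R^d\}$ is LAN of dimension $d$ at $f$.
\end{itemize}
If {\rm(iii)} holds along no subsequence, then $\liminf R^*(N,M_N)/R_d(N,M_N)>1$ for every such sequence $M_N$.
\end{thm}

\begin{proof}
The map $\theta\mapsto f(\cdot-\theta)$ is continuous and injective, and $\rho(f,f(\cdot-t))\to2\sqrt2$ as $|t|\to\infty$.
Hence $\rho(f,f(\cdot-t))$ is bounded away from zero outside each neighborhood of $t=0$.
Translations preserve (N1)--(N3) for the full family.
Thus (iii) implies (ii) by Theorem \ref{upper} and Lemma \ref{lower}, and (ii) implies (i).

Suppose that the ratio in (i) is at most $1+\mathrm{o}(1)$ along some sequence of $N$.
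Apply Corollary \ref{generic}(a) to a closed ball in the interior of $\Theta$, and enlarge $\eps_N$ so that $\eps_N\sqrt N\to\infty$.
For large $N$, every translate $p'$ with $\|z_N(p')\|\le1/\eps_N$ belongs to $\cP$.
The full family is therefore $(N,\eps_N)$-normal at $p_N$, and by translation at $f$.
This proves that (i) implies (iii), and it also proves the last assertion.
\end{proof}

\section{Discussion and Conclusion}

For i.i.d.\ models containing a compact set of dimension $d$, and for $M=\mathrm{O}(N)$, the value $(d/2)\log(1+M/N)$ can be the asymptotic minimax risk only if the model is LAN of dimension $d$ along some sequence of points.
In a model with no such sequence, this value understates the worst-case risk by a factor bounded away from one.
That applies to every predictive distribution, including one obtained by model selection.

Three limitations remain.
The constant $\delta$ comes from a compactness argument and is not explicit.
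The converse is not proved when $M/N\to\infty$.
Finally, \citet{YK} also allow the data and the target variables to have different distributions, and we have not treated that case.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{thm}{0}

Theorem \ref{main} rests on four lemmas: an inequality for normal scores (Lemma \ref{transport}), the construction of the prior (Lemma \ref{matching}), the extraction of scores (Lemma \ref{extract}), and a risk bound at nearby densities (Lemma \ref{nearby}).
Theorem \ref{upper} is proved last.

Put $\kappa(a,b)=a\log(a/b)-a+b$, so that $\KL(p\|q)=\int\kappa(p,q)$.
We use the standard bounds
\begin{equation}
(\sqrt a-\sqrt b)^2\le\kappa(a,b)\le\{2+\log_+(a/b)\}(\sqrt a-\sqrt b)^2,
\label{kappa}
\end{equation}
and the fact that $\kappa(a,b)/(\sqrt a-\sqrt b)^2\to2$ as $a/b\to1$.
The standard normal distribution function and density are $\Phi$ and $\varphi$.
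On a compact set of densities, we fix versions that are jointly measurable in $(p,x)$.

A \emph{labelled prior} on $\cK$ is the law of a pair $\xi=(u,p)$ generated as follows.
For some integer $K$, draw $J$ uniformly from $\{1,\ldots,K\}^d$, and draw $p\in\cK$ from a distribution $\lambda_J$.
Given $(J,p)$, draw $u$ uniformly from the cell $\prod_k((J_k-1)/K,J_k/K)$.
Given $\xi$, let $x_1,x_2,\ldots$ be i.i.d.\ from $p$.

Define $U_m=(U_{m,1},\ldots,U_{m,d})$ by
\[
U_{m,k}=\Phi^{-1}\{F(u_k|u_{<k},x^{(m)})\},
\]
where $F$ is the conditional distribution function of $u_k$.
Then $U_m\sim\cN(0,I_d)$, it is independent of $x^{(m)}$, and it is a symmetric function of $x_1,\ldots,x_m$.
Put
\[
\beta_m=\frac1d\E\bigl|\E[U_m|\xi]\bigr|^2,\quad
\hat p_m=\E[p|x^{(m)}],\quad
i_m=\E\,\KL(p\|\hat p_m),\quad
I(m,n)=\sum_{j=m}^{n-1}i_j.
\]
The one-step Bayes risk $i_m$ is nonincreasing in $m$.
The quantity $I(m,n)$ is the Bayes risk for predicting $x_{m+1},\ldots,x_n$ from $x^{(m)}$.
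It equals the conditional mutual information between $\xi$ and these variables given $x^{(m)}$.

Conditionally on $\xi$, let $U_n=\sum_{T\subset\{1,\ldots,n\}}U^T$ be the Hoeffding decomposition, and put $a_j=\sum_{|T|=j}\E|U^T|^2$.
Then $\sum_ja_j=d$ and $a_0=d\beta_n$.
By symmetry, $\E|U^T|^2$ depends only on $|T|$.

\begin{lem}
\label{transport}
Let $1\le m<n$, and let $\pi(u|\cdot)$ denote posterior densities of $u$.
There are positive functions $W_1,\ldots,W_d$ of $(u,x^{(n)})$ such that $\E W_k\le\E[U_{m,k}U_{n,k}]$ and
\begin{equation}
\log\frac{\pi(u|x^{(n)})}{\pi(u|x^{(m)})}=-\sum_k\log W_k+\frac{|U_m|^2-|U_n|^2}2.
\label{jacobian}
\end{equation}
Moreover,
\begin{equation}
e^{-I(m,n)/d}\le\sqrt{\beta_m\beta_n}+\sqrt{\frac mn}\sqrt{(1-\beta_m)(1-\beta_n)}.
\label{corr}
\end{equation}
\end{lem}

\begin{proof}
Condition on $(u_{<k},x^{(n)})$.
Let $r$ be the conditional density of $u_k$, and let $s$ be its density given $(u_{<k},x^{(m)})$.
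Both are step functions on the same grid, and almost surely $r$ is bounded by a multiple of $s$.
Hence $U_{m,k}=\psi(U_{n,k})$, where $\psi$ is nondecreasing, piecewise smooth, and square integrable against $\varphi$.
Put
\[
W_k=\psi'(U_{n,k})=\frac{s(u_k)\varphi(U_{n,k})}{r(u_k)\varphi(U_{m,k})}.
\]
Multiplying over $k$ gives (\ref{jacobian}).
The bound on $\E W_k$ follows from
\[
\int\psi'\varphi\,dt\le\int\varphi\,d\psi=\int t\psi(t)\varphi(t)\,dt.
\]

The mean of the left side of (\ref{jacobian}) is the conditional mutual information of $u$ and the new observations.
It is finite and at most $I(m,n)$.
Since $\E|U_m|^2=\E|U_n|^2$, Jensen's inequality gives
\[
e^{-I(m,n)/d}\le\frac1d\sum_k\E W_k\le\frac1d\E[U_m^\top U_n].
\]
The conditional means given $\xi$ contribute at most $d\sqrt{\beta_m\beta_n}$ to $\E[U_m^\top U_n]$.
The rest involves only the components $U^T$ with $\emptyset\ne T\subset\{1,\ldots,m\}$.
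Their total squared norm is
\[
\sum_{j\ge1}a_j\binom mj\Big/\binom nj\le\frac mn\,d(1-\beta_n).
\]
The Cauchy--Schwarz inequality now gives (\ref{corr}).
\end{proof}

\begin{lem}
\label{matching}
If $\cK$ is compact and $\dim\cK\ge d$, there are labelled priors on $\cK$, one for each $n$, such that $\beta_n\to0$.
\end{lem}

\begin{proof}
Let $B$ be the closed unit ball of $\R^d$ and let $\Pi$ be the projection onto $B$.
We first find a continuous $f:\cK\to B$ such that
\begin{equation}
\text{every continuous }v:\cK\to B\text{ agrees with }f\text{ at some point.}
\label{coincidence}
\end{equation}
If $\cK$ is homeomorphic to $B$, this is Brouwer's theorem.
In general, \citet[Theorem VI 2]{HW} give a continuous $f_0:\cK\to[-1,1]^d$ with a stable value $y$.
That is, for some $a>0$, every continuous map into the cube within uniform distance $a$ of $f_0$ takes the value $y$.
Such a value is necessarily interior.
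Projecting $f_0-av$ onto the cube shows that $f_0-av=y$ somewhere.
Thus $f=\Pi((f_0-y)/a)$ satisfies (\ref{coincidence}).

A set of densities that is totally bounded in $L^1$ admits a uniformly consistent estimator \citep{Yatracos}.
Since $f$ is uniformly continuous, there are estimators $\hat f(x^{(n)})\in B$ with
\[
\eta_n^2:=\sup_{p\in\cK}\E_p|\hat f-f(p)|^2\to0.
\]

Fix $n$ and put $\zeta=1/n$.
We next approximate $U_n$ by a vector that depends continuously on $\lambda=(\lambda_j)$.
We may take $\nu$ to be a probability measure.
Let $w_\lambda(\cdot|j_{\le k})$ be the density of $x^{(n)}$ given $J_{\le k}=j_{\le k}$.
For $t,\tau>0$, let $\chi$ be $\Phi^{-1}$ clipped to $[-t,t]$, and define
\[
F_k^\lambda(j,x^{(n)})=\frac{K^{-1}\sum_{i\le j_k}w_\lambda(x^{(n)}|j_{<k},i)}{w_\lambda(x^{(n)}|j_{<k})+\tau},\qquad
V_k^\lambda=\chi(F_k^\lambda).
\]
At $j=J$, we have
\[
|F_k^\lambda-\Phi(U_{n,k})|\le\max_i\Pr(J_k=i|J_{<k},x^{(n)})+\frac{\tau}{w_\lambda(x^{(n)}|J_{<k})+\tau}.
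\]
The second term has mean at most $\tau$.
For the first, take a $\tau$-net of $\{p^{\otimes n}:p\in\cK\}$ in $L^1$, with $k_0$ elements and sum $S$.
Every mixture $w$ of these product densities satisfies $\int(w-S)_+d\nu^n\le\tau$, by convexity.
Given $J_{<k}$, the first term therefore has mean
\[
\frac1K\int\max_iw_\lambda(\cdot|J_{<k},i)\,d\nu^n\le\frac{k_0}K+\tau.
\]
The function $\chi$ is Lipschitz.
Choosing $t$, then $\tau$, and then $K$, we obtain
\begin{equation}
\E|V^\lambda(J,x^{(n)})-U_n|^2\le\zeta^2\quad\text{for every }\lambda.
\label{approx}
\end{equation}

Under weak convergence, the set of all $\lambda$ is compact and convex, and $\lambda\mapsto w_\lambda(\cdot|j_{\le k})$ is continuous into $L^1$.
Since $V^\lambda$ is a bounded Lipschitz function of these densities, $b_j(\lambda,p)=\E_pV^\lambda(j,x^{(n)})$ is jointly continuous.
By (\ref{coincidence}), the closed set
\[
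Z_j(\lambda)=\{p\in\cK:f(p)=\Pi(b_j(\lambda,p)/\zeta)\}
\]
is nonempty.
Assign to $\lambda$ the set of all $\lambda'$ with $\lambda'_j(Z_j(\lambda))=1$ for every $j$.
This set is nonempty and convex.
The graph of the correspondence is closed, being the zero set of the continuous function
\[
(\lambda,\lambda')\mapsto\sum_j\int|f(p)-\Pi(b_j(\lambda,p)/\zeta)|\,\lambda'_j(dp).
\]
The Kakutani--Fan--Glicksberg theorem \citep{Glicksberg} gives a fixed point $\lambda$.

Under the resulting labelled prior, $b=\E[V^\lambda|\xi]$ satisfies $f(p)=\Pi(b/\zeta)$ almost surely.
Hence $|b|\le\zeta+b^\top f(p)$.
Since $U_n$ is centered and independent of $\hat f$, (\ref{approx}) gives
\[
\E[b^\top f(p)]\le\zeta+\E[U_n^\top\{f(p)-\hat f\}]\le\zeta+\sqrt d\,\eta_n.
\]
Therefore $\E|\E[U_n|\xi]|\le3\zeta+\sqrt d\,\eta_n\to0$.
The third absolute moment of $\E[U_n|\xi]$ is at most that of $\cN(0,I_d)$, so $\beta_n\to0$.
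\end{proof}

\begin{proof}[Proof of Lemma \ref{lower}]
Use the prior of Lemma \ref{matching} with $n=N+M$.
By (\ref{corr}) and the Cauchy--Schwarz inequality,
\begin{equation}
I(N,n)\ge-\frac d2\log\left\{1-(1-\beta_n)\frac Mn\right\}.
\label{bayeslower}
\end{equation}
Since $M/n\le c/(1+c)$, the right side is $\{1-\mathrm{o}(1)\}R_d(N,M)$ uniformly in $M$.
The minimax risk is at least the Bayes risk $I(N,n)$.
\end{proof}

In the next two lemmas, limits are taken along sequences in which the sample space, the model, and the prior may all change.
Let $q=q(\cdot|x^{(m)})$ be a one-step predictive density.
We call $q$ \emph{$(m,\eps)$-efficient} at $p$ if some score at $p$ satisfies (N1) and (N3) at sample size $m$, and
\begin{equation}
\Pr\nolimits_p\bigl\{\|z_m(q)-\Delta_m^\top\ell\sqrt p\|>\eps\bigr\}\le\eps.
\label{efficient}
\end{equation}

\begin{lem}
\label{extract}
Let $m\to\infty$.
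Suppose that labelled priors on compact sets $\cK\subset\cP$ and one-step predictive densities $q$ satisfy
\[
\beta_{m+1}\to0,\qquad m\,i_m\le\frac d2+\mathrm{o}(1),\qquad m\,\E\,\KL(\hat p_m\|q)\to0.
\]
Then there are $\eps_m\to0$ such that $q$ is $(m,\eps_m)$-efficient at $p$ for all $\xi=(u,p)$ in a set of probability at least $1-\eps_m$.
\end{lem}

\begin{proof}
Write $n=m+1$, $U=U_n$, $U'=U_m$, $\hat p=\hat p_m$, and $\tilde p=\E[p|u,x^{(m)}]$.
Write the first-order Hoeffding components as $U^{\{i\}}=g(x_i)$.
The function $g$ depends on $\xi$, and $\int gp=0$.

\emph{Step 1: $U$ is almost a sum.}
Put $e=n\E|U-U'-g(x_n)|^2$.
Since $U'$ does not involve $x_n$, the vectors $U-U'$ and $U$ have the same components for $T\ni n$.
Hence
\[
e\ge\sum_{j\ge2}ja_j\ge2(d-a_0-a_1),\qquad
n\E|U-U'|^2=a_1+e\ge d-a_0+\frac e2.
\]
Lemma \ref{transport} gives $\sum_k(1-\E W_k)\ge\E|U-U'|^2/2$.
By Bayes' formula, the left side of (\ref{jacobian}) is $\log\{\tilde p(x_n)/\hat p(x_n)\}$.
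Therefore
\begin{align*}
n\,i_m&=n\E\,\KL(p\|\tilde p)-n\sum_k\E\log W_k\\
&\ge n\E\,\KL(p\|\tilde p)+n\sum_k\E[W_k-1-\log W_k]+\frac{d-a_0}2+\frac e4.
\end{align*}
Since $a_0\to0$ and $n\,i_m\le d/2+\mathrm{o}(1)$, the first, second, and fourth terms tend to zero.
In particular,
\begin{equation}
\E\Bigl|U-\sum_{i\le n}g(x_i)\Bigr|^2\to0,\qquad
\E\Bigl|U'-\sum_{i\le m}g(x_i)\Bigr|^2\to0.
\label{linear}
\end{equation}
Define
\[
\omega=\Bigl|\log\frac{\tilde p(x_n)}{p(x_n)}\Bigr|+\sum_k|\log W_k|+|U-U'-g(x_n)|.
\]
The function $t-1-\log t$ is at least a constant times $\min\{1,\log^2t\}$, and $\kappa(a,b)=a(t-1-\log t)$ with $t=b/a$.
Thus
\begin{equation}
n\E\min\{1,\omega^2\}\to0.
\label{omega}
\end{equation}

\emph{Step 2: the Lindeberg condition.}
Put $\Sigma=n\int gg^\top p$.
Consider any deterministic sequence of values of $\xi$ along which $\E[e^{|U|^2/4}|\xi]$ is bounded and $\E[|U-\sum_ig(x_i)|^2|\xi]\to0$.
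The conditional laws of $U$ are tight.
Every limit law is a limit of sums of $n$ i.i.d.\ vectors, so it is infinitely divisible.
It also integrates $e^{|z|^2/4}$.

An infinitely divisible law with nonzero L\'evy measure fails to integrate $e^{\alpha|z|\log|z|}$ for large $\alpha$ \citep[Theorem 26.1]{Sato}.
Every limit law is therefore normal.
By uniform integrability, its mean is zero and its covariance is the corresponding limit of $\Sigma$.
Feller's converse to the Lindeberg theorem, applied to each coordinate, gives
\begin{equation}
n\int|g|^21\{|g|>t\}\,p\to0\quad\text{for every }t>0.
\label{lindeberg}
\end{equation}
Also, the distance between the conditional law of $U$ and $\cN(0,\Sigma)$ tends to zero in the bounded Lipschitz metric.

Now $\E e^{|U|^2/4}=2^{d/2}$, and (\ref{linear}) holds.
Both conclusions therefore hold in probability for random $\xi$; otherwise we could select a deterministic sequence violating them.
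Since $U$ is marginally standard normal, it follows that $\E\exp(-h^\top\Sigma h/2)\to\exp(-|h|^2/2)$ for every $h$.
Rescaling $h$ shows that the Laplace transform of $h^\top\Sigma h$ converges to that of the constant $|h|^2$.
Hence $\Sigma\to I_d$ in probability.

\emph{Step 3: expansion of the predictive density.}
Fix $(\xi,x^{(m)})$ and regard all quantities as functions of $x_n$.
Choose $t_n\to0$ so slowly that (\ref{lindeberg}) holds in probability with $t=t_n$.
Let $G=\{p>0,\ \omega\le t_n,\ |g|\le t_n\}$.
By (\ref{omega}),
\begin{equation}
n\int_{G^c}|g|^2p\le n\int|g|^21\{|g|>t_n\}\,p+n\int\min\{1,\omega^2\}\,p=\mathrm{o}_P(1).
\label{badset}
\end{equation}
Put $v=\log(\hat p/p)$.
Equation (\ref{jacobian}) reads
\[
v=\log\frac{\tilde p}p+\sum_k\log W_k+U'^\top(U-U')+\frac{|U-U'|^2}2.
\]
Almost everywhere on $G$, we thus have
\[
|v-U'^\top g|\le(1+|U'|)\omega+t_n(|g|+\omega).
\]
So $v=\mathrm{o}_P(1)$ uniformly on $G$, and $n\int_G(v-U'^\top g)^2p=\mathrm{o}_P(1)$.
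Expanding $e^{v/2}$ and $e^v$, and using (\ref{badset}) and $\Sigma\to I_d$, we get
\begin{gather*}
n\int_G\bigl\{2(\sqrt{\hat p}-\sqrt p)-U'^\top g\sqrt p\bigr\}^2=\mathrm{o}_P(1),\\
n\int_G\kappa(p,\hat p)=\frac{|U'|^2}2+\mathrm{o}_P(1).
\end{gather*}
By Fatou's lemma, $G$ contributes at least $d/2-\mathrm{o}(1)$ to $n\,i_m=n\E\int\kappa(p,\hat p)$.
Hence $n\E\int_{G^c}\kappa(p,\hat p)\to0$.
By (\ref{kappa}) and (\ref{badset}), the first integral above may then be extended to the whole sample space.

On the event that $\Sigma$ is invertible, $\ell=\sqrt n\,\Sigma^{-1/2}g$ is a score.
By (\ref{linear}), $\Delta_m=U'+\mathrm{o}_P(1)$.
We have shown that
\begin{equation}
\|z_m(\hat p)-\Delta_m^\top\ell\sqrt p\|=\mathrm{o}_P(1).
\label{expansion}
\end{equation}
By (\ref{kappa}) and the third hypothesis, the same holds with $q$ in place of $\hat p$.

\emph{Step 4: the model fills the plane.}
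Let $D=\sqrt m\inf_{p'\in\cK}\rho(\hat p,p')$.
Since $p\in\cK$, (\ref{expansion}) gives $D\le|U'|+\mathrm{o}_P(1)$.
But $D$ is a function of $x^{(m)}$, so it is independent of $U'$.
For every $t>0$,
\[
\Pr(D>2t)\Pr(|U'|\le t)\le\Pr(D>|U'|+t)\to0.
\]
The second factor on the left is a positive constant, so $D\to0$ in probability.

Fix $\eps>0$.
By (\ref{lindeberg}), the conditional law of $\Delta_m$ given $\xi$ tends to $\cN(0,I_d)$ in probability.
With probability tending to one, it therefore gives mass at least $\gamma$ to every ball of radius $\eps/3$ whose center satisfies $|h|\le1/\eps$, where $\gamma=\gamma(d,\eps)>0$.
The conditional probability that $D$ or the left side of (\ref{expansion}) exceeds $\eps/3$ tends to zero in probability.
Hence, with probability tending to one, $\xi$ has the following property.
For every $|h|\le1/\eps$, there is a sample for which these two quantities and $|\Delta_m-h|$ are all at most $\eps/3$.
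The point of $\cK$ nearest to the corresponding $\hat p$ verifies (N3).

Conditions (N1) and (\ref{efficient}) also hold with probability tending to one, by Steps 2 and 3 and Markov's inequality.
Letting $\eps$ decrease slowly finishes the proof.
\end{proof}

\begin{lem}
\label{nearby}
Let $m\to\infty$, and let $q$ be $(m,\eps_m)$-efficient at $p$ with $\eps_m\to0$.
For any densities $p'$ such that $z=z_m(p')$ is bounded in norm,
\[
m\,\E_{p'}\KL(p'\|q)\ge\frac d2+\frac14\dist(z,L)^2-\mathrm{o}(1).
\]
\end{lem}

\begin{proof}
Suppose that the bound fails by a fixed amount along a subsequence, and restrict attention to it.
Write $P$, $P'$, and $Q$ for the measures with densities $p$, $p'$, and $q$.
By (N1), every set $A$ satisfies
\begin{equation}
\int_A|\ell|^2p\le\eps_m+\eps_m^2\,mP(A).
\label{smallsets}
\end{equation}
We use the criterion of \citet{OZ}.
When $m\rho(p,p')^2$ is bounded, $P'^m$ is contiguous to $P^m$ if and only if $mP'(p'\ge t_mp)\to0$ for all $t_m\to\infty$.

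First suppose that contiguity fails.
Along a further subsequence, there are $t_m\to\infty$ such that $A=\{p'\ge t_mp\}$ has $mP'(A)$ bounded away from zero.
For $t_m\ge4$ we have $mP'(A)\le\|z\|^2$, and hence $mP(A)\to0$.
By (\ref{efficient}) and (\ref{smallsets}),
\[
\sqrt{mQ(A)}\le\sqrt{mP(A)}+\tfrac12\|z_m(q)1_A\|\to0
\]
in $P^m$-probability.
The Hellinger affinity of $P^m$ and $P'^m$ is $\{1-\|z\|^2/(8m)\}^m$, which is bounded away from zero.
So events whose $P^m$-probability tends to one have $P'^m$-probability bounded away from zero.
On suitable such events,
\[
m\,\KL(p'\|q)\ge\kappa(mP'(A),mQ(A))\to\infty.
\]
The left side of the asserted bound then diverges, a contradiction.

Now suppose that contiguity holds, and work under $P'^m$.
Put $h=\int z\ell\sqrt p$ and $w=z-z_m(q)$.
The vector $\Delta_m$ is tight, and (\ref{efficient}) gives
\[
\|w\|^2=\dist(z,L)^2+|h-\Delta_m|^2+\mathrm{o}_P(1).
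\]
Let $G$ be the set where both $|\sqrt{p'}-\sqrt p|$ and $|\sqrt q-\sqrt p|$ are at most $\sqrt{\eps_mp}$.
Then $mP(G^c)=\mathrm{O}_P(1/\eps_m)$, so $\int_{G^c}|\ell|^2p=\mathrm{o}_P(1)$ by (\ref{smallsets}).
Bessel's inequality yields
\[
\|w1_G\|\ge\Bigl|\int_Gw\ell\sqrt p\Bigr|=|h-\Delta_m|+\mathrm{o}_P(1).
\]
On $G\cap\{p>0\}$ the ratio $p'/q$ tends to one uniformly, and on the rest of $G$ both densities vanish.
Therefore
\begin{align*}
m\,\KL(p'\|q)&\ge\tfrac14\|w\|^2+\{\tfrac14-\mathrm{o}(1)\}\|w1_G\|^2\\
&\ge\tfrac14\dist(z,L)^2+\tfrac12|\Delta_m-h|^2-\mathrm{o}_P(1).
\end{align*}
Let $\bar\ell=\ell\,1\{|\ell|\le\eps_m^{1/4}\sqrt m\}$.
By (N1) and contiguity, replacing $\ell$ by $\bar\ell$ leaves $\Delta_m$ unchanged with probability tending to one.
Moreover, $\|\bar\ell\sqrt{p'}-\ell\sqrt p\|\le\eps_m^{1/4}\|z\|/2+\eps_m^{1/2}\to0$, so the covariance of $\bar\ell$ under $p'$ tends to $I_d$.
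By the central limit theorem, every limit law of $\Delta_m-h$ is normal with covariance $I_d$.
Fatou's lemma now gives the asserted bound, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that the theorem fails for some $(d,c,\eps)$.
For each $\delta=1/j$, there is then a pair $(\cP,\cK)$ that violates the conclusion at arbitrarily large $N$.
Choose such an $N\ge j$ for which the prior of Lemma \ref{matching} has $\beta_n\le1/j$, where $n=N+M$.
Along this sequence, $\beta_n\to0$, and there are predictive densities with maximum risk at most $\{1+\mathrm{o}(1)\}R_d(N,M)$.
It suffices to show that, along a subsequence, $\cP$ is $(N,\mathrm{o}(1))$-normal at some point of $\cK$.

Factor the predictive density into one-step densities $q_m(\cdot|x^{(m)})$, $N\le m<n$.
Put $r_m(p)=\E_p\KL(p\|q_m)$ and $e_m=\E\,\KL(\hat p_m\|q_m)$.
The prior mean of $r_m$ is $i_m+e_m$, so
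\begin{equation}
\sum_m(i_m+e_m)\le\sup_{p'\in\cP}\sum_mr_m(p')\le\{1+\mathrm{o}(1)\}\frac d2\log\frac nN.
\label{budget}
\end{equation}
Pass to a subsequence on which $M/N$ converges.
We claim that, after a reduction if the limit is zero, the hypotheses of Lemma \ref{extract} hold uniformly for all but $\mathrm{o}(M)$ values of $m$.

If $M/N\to0$, the average $M^{-1}\sum_mq_m$ is a one-step predictive density based on $n-1$ observations.
By convexity, its maximum risk is at most $\{1+\mathrm{o}(1)\}d/(2n)$.
We may thus replace $(N,M)$ by $(n-1,1)$.
The claim then follows from (\ref{budget}) and (\ref{bayeslower}).

If $M/N$ has a positive limit, apply (\ref{corr}) to the pair $(N,n)$.
Together with (\ref{budget}), it gives
\[
I(N,n)=\frac d2\log\frac nN+\mathrm{o}(1),\qquad\beta_N\to0,\qquad\sum_me_m\to0.
\]
For $N<m<n$, apply (\ref{corr}) to $(N,m)$ and to $(m,n)$.
Uniformly in $m$,
\[
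I(N,m)\ge\frac d2\log\frac mN-\mathrm{o}(1),\qquad I(m,n)\ge\frac d2\log\frac nm-\mathrm{o}(1).
\]
The left sides add up to $I(N,n)$, so both bounds are asymptotic equalities.
Another use of (\ref{corr}) shows that $\beta_m\to0$ uniformly.
Choose integers $k\ge1$ with $k/N\to0$ sufficiently slowly.
For $m\ge N+k$, monotonicity gives $i_m\le I(m-k,m)/k=\{1+\mathrm{o}(1)\}d/(2m)$.
Finally, $\sum_me_m\to0$ implies that $me_m\to0$ uniformly outside $\mathrm{o}(M)$ values of $m$.
This proves the claim.

Lemma \ref{extract} applies to every selection of one such $m$ for each $N$, so its conclusion holds uniformly.
Averaging over $m$, we find one value $\xi=(u,p)$ and a set $\cG$ of $\{1-\mathrm{o}(1)\}M$ indices such that $q_m$ is $(m,\mathrm{o}(1))$-efficient at $p$, uniformly in $m\in\cG$.
Let $L_m$ be the corresponding $d$-dimensional subspaces.

Let $p'\in\cP$ be any sequence with $z_N(p')$ bounded.
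Lemma \ref{nearby} also holds uniformly in $m\in\cG$, and gives
\[
\sum_mr_m(p')\ge\sum_{m\in\cG}\frac1m\Bigl\{\frac d2+\frac14\dist(z_N(p'),L_m)^2-\mathrm{o}(1)\Bigr\}.
\]
Since $\sum_{m\in\cG}1/m=\log(n/N)+\mathrm{o}(M/N)$, comparison with (\ref{budget}) shows that
\begin{equation}
\frac1M\sum_{m\in\cG}\dist(z_N(p'),L_m)^2\to0.
\label{average}
\end{equation}

Fix $m_0\in\cG$.
Its score satisfies (N1) and (N3) at sample size $N$ with tolerance $\mathrm{o}(1)$.
Choose $p_1,\ldots,p_d\in\cP$ such that the $z_N(p_k)$ are within $\mathrm{o}(1)$ of an orthonormal basis of $L_{m_0}$.
Applying (\ref{average}) to $p',p_1,\ldots,p_d$ gives one $m\in\cG$ for which all $d+1$ vectors are within $\mathrm{o}(1)$ of $L_m$.
Both subspaces have dimension $d$, so their orthogonal projections differ by $\mathrm{o}(1)$ in operator norm.
Hence $\dist(z_N(p'),L_{m_0})\to0$.
As the bounded sequence was arbitrary, (N2) also holds with tolerance $\mathrm{o}(1)$.
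This is the required contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Risks add when one-step predictive densities are multiplied, and $\sum_{m=N}^{N+M-1}1/m\le(1+1/N)\log(1+M/N)$.
It therefore suffices to treat $M=1$.
We may assume that $\eps=\eps_N\ge1/N$.
Below, $C$ denotes constants depending only on the model, and all bounds are uniform in the true density $p$.

\emph{Step 1: a preliminary estimator.}
By (N2), every sufficiently small ball in $\cP$ is covered by a bounded number of balls of half the radius.
By compactness, this holds for all balls.
Thus, for some $a$, every $r$-separated subset of a ball of radius $r'\ge r$ has at most $C(r'/r)^a$ points.

Under this condition, there is an estimator $\tilde p$ based on $k$ observations, with finitely many values in $\cP$, such that
\[
\Pr\nolimits_p\{\sqrt k\,\rho(\tilde p,p)>t\}\le Ce^{-t^2/C}\quad\text{for all }t>0;
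\]
see \citet{LeCam73} and \citet{Birge}.
Use the first $k=\lceil\eps^{1/4}N\rceil$ observations.
Take $\tilde p$ as the center, and put $z=z_N(p)$ and $A=\{\|z\|\le\eps^{-1/4}\}$.
The tail bound gives
\begin{equation}
\E[\|z\|^31_{A^c}]\to0.
\label{tail}
\end{equation}

\emph{Step 2: a one-step correction.}
Let $\ell$ be the score at $\tilde p$, and let $\bar\ell$ be $\ell\,1\{|\ell|\le\eps\sqrt N\}$ centered under $\tilde p$.
Then $|\bar\ell|\le2\eps\sqrt N$ and $\int|\ell-\bar\ell|^2\tilde p\le\eps$.
Let $\hat h$ be the projection of $\sqrt N(N-k)^{-1}\sum_{i>k}\bar\ell(x_i)$ onto the ball of radius $\eps^{-1/4}$, and put
\[
\hat p=(1+N^{-1/2}\hat h^\top\bar\ell)\tilde p.
\]
For large $N$, this is a density with $|\hat p-\tilde p|\le2\eps^{3/4}\tilde p$ and $\|z_N(\hat p)-\hat h^\top\ell\sqrt{\tilde p}\|\le C\eps^{1/4}$.

On $A$, condition (N2) gives
\begin{equation}
z=h^\top\bar\ell\sqrt{\tilde p}+z',\qquad h=\int z\ell\sqrt{\tilde p},\qquad|h|\le\eps^{-1/4},\qquad\|z'\|\le2\eps^{1/4}.
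\label{split}
\end{equation}
Since $p=\tilde p+z\sqrt{\tilde p/N}+z^2/(4N)$, we have $\sqrt N\int\bar\ell p=h+\mathrm{O}(\eps^{1/4})$ and $\int|\bar\ell|^2p\le d+\mathrm{o}(1)$ on $A$.
Hence $\E[|\hat h-h|^21_A]\le d+\mathrm{o}(1)$.
On $A^c$ we have $\sqrt N\rho(\hat p,p)\le C\|z\|$.
With (\ref{tail}), this gives $N\E\rho(\hat p,p)^2\le d+\mathrm{o}(1)$.

\emph{Step 3: from Hellinger to Kullback--Leibler risk.}
For $j\ge0$, take a maximal $2^{-j}N^{-1/2}$-separated subset $S_j$ of the ball in $\cP$ of radius $2^jN^{-1/2}$ around $\tilde p$.
It has at most $C4^{aj}$ points.
Put
\[
\bar p=\frac78\sum_{j\ge0}\frac{8^{-j}}{|S_j|}\sum_{p'\in S_j}p',\qquad q=(1-\eps)\hat p+\eps\bar p.
\]
Convexity of $\rho^2$ gives $N\rho(\bar p,\tilde p)^2\le2$ and
\[
H:=N\rho(q,p)^2\le N\rho(\hat p,p)^2+\eps(\sqrt2+\|z\|)^2.
\]
So $\E H\le d+\mathrm{o}(1)$, and $H\le C\|z\|^2$ on $A^c$.
By (\ref{kappa}),
\[
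N\,\KL(p\|q)\le\frac H2+\int_0^\infty\Gamma(t)\,dt,\qquad
\Gamma(t)=N\int_{\{p>e^tq\}}(\sqrt p-\sqrt q)^2\le H.
\]

We need two further bounds on $\Gamma$.
First, if $2^j\ge\|z\|$, some $p_j\in S_j$ satisfies $N\rho(p,p_j)^2\le4^{-j}$.
Also $q\ge4e^{-t_j}p_j$ with $t_j=C\{j+\log(1/\eps)\}$.
For $t\ge t_j$, the inequality $p>e^tq$ implies $p>4p_j$, and so $p\le4(\sqrt p-\sqrt{p_j})^2$.
Thus $\Gamma(t)\le4^{-j}$ for $t\ge t_j$, and summing over the subsequent indices gives $\int_{t_j}^\infty\Gamma\,dt\le C4^{-j}$.

Second, suppose that $A$ occurs and $t\ge\sqrt\eps$.
Since $q\ge(1-3\eps^{3/4})\tilde p$, for large $N$ the inequality $p>e^tq$ implies $z\ge\sqrt{\eps N\tilde p}/2$.
As $|h^\top\bar\ell|\le2\eps^{3/4}\sqrt N$, (\ref{split}) then gives $0\le\sqrt N(\sqrt p-\sqrt q)\le z\le2z'$.
Hence $\Gamma(t)\le4\|z'\|^2\le16\sqrt\eps$.

Take the least $j$ with $2^j\ge\max\{\|z\|,\eps^{-1/4}\}$.
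The bounds above give
\[
\int_0^\infty\Gamma\,dt\le
\begin{cases}
\sqrt\eps\,H+C\sqrt\eps\log(1/\eps)&\text{on }A,\\
C\|z\|^2\log\|z\|&\text{on }A^c.
\end{cases}
\]
By (\ref{tail}), the expectation of this integral tends to zero.
Therefore $N\,\E_p\KL(p\|q)\le d/2+\mathrm{o}(1)$.
\end{proof}

\end{document}
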